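# How Much Can Direct Time-to-Toxicity Modeling Improve a Dose-Finding Design? Sharp Bounds by Exact Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard time-to-event dose-finding designs assume that the timing of a toxicity, given that it occurs, says nothing about its probability. Zhou and Ji (2020) asked how a direct model for the time to toxicity, such as proportional hazards, would perform instead. We determine the largest factor by which such a model can reduce expected sample size. Suppose that a known, smooth one-parameter model holds at each dose and that the toxicity probabilities lie in a known compact subinterval of $(0,1)$. Then every adaptive design can be reproduced exactly in distribution by a design that reads only binary outcomes. Its expected sample size at each dose is at most $\kappa+\varepsilon$ times the original, plus a non-explicit constant that depends on $\varepsilon$ but not on the design. Here $\kappa$ is a maximal ratio of Kullback–Leibler divergences, and no factor below $\kappa$ is possible. Under proportional hazards with probabilities at most 0.9, $\kappa\approx1.043$ at a dose with toxicity probability 0.3. For proportional hazards with unrestricted probabilities, an elementary construction attains the optimal factor, about 1.202 at such a dose, with an additive term of at most 1.43 patients.

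## 1. Introduction

A phase I oncology trial treats patients sequentially in order to find the maximum tolerated dose (MTD). Each patient is watched over an assessment window for a dose-limiting toxicity (DLT). The trial therefore records whether a DLT occurs and also when it occurs. Since patients are scarce, it is natural to ask how many could be spared by making full use of the times.

Many designs use follow-up times to avoid suspending accrual. Examples are TITE-CRM (Cheung and Chappell, 2000), TITE-BOIN (Yuan et al., 2018) and POD-TPI (Zhou, Guo and Ji, 2019). Zhou and Ji (2020) placed them in a common framework. In it, the density of a DLT time is the DLT probability multiplied by an onset density that does not involve this probability. Once follow-up is complete, the times then carry no information about the MTD. In their concluding remarks, Zhou and Ji left open the performance of the other approach, in which the time to toxicity is modeled directly, for instance by proportional hazards (PH).

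In this article we bound the gain of the direct approach for all designs at once. Binary outcomes from real patients are converted into synthetic DLT times that have exactly the law prescribed by the direct model, although the DLT probability is unknown. Any design can be run on the synthetic patients, and it selects each dose with the same probability as before. What remains is to count the real patients needed per synthetic patient. We call the optimal number the *exchange rate*, and we prove three results about it.

1. Under PH with any fixed continuous baseline, an explicit conversion has rate $p/\{-(1-p)\log(1-p)\}$ at every DLT probability $p\in(0,1)$. Its additive cost is at most $1/(1-p)$ patients per dose (Theorem 5.1).
2. For every smooth one-parameter model, with probabilities confined to a known interval $[a,b]\subset(0,1)$, conversion is possible at any rate above a maximal divergence ratio $\kappa_{[a,b]}(p)$. One procedure serves all $p\in[a,b]$, with an additive cost that is finite but not explicit (Theorem 5.2).
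3. Neither rate can be lowered. This remains so if one asks only to match the probability of a correct conclusion in two scenarios (Theorem 5.3).

Section 2 reviews related work, and Section 3 sets out the framework. Section 4 describes the two conversions, whose properties are stated in Section 5. Sections 6 and 7 cover practical matters and numerical values, and Section 8 concludes. Proofs are in the appendices.

## 2. Review of Related Work

**Hazard-based designs.** Designs built on hazard models include those of Andrillon et al. (2020) and Günhan, Weber and Friede (2020). Barnett et al. (2021) compare several late-onset designs by simulation. Such studies assess particular designs in particular scenarios and give no limit on what another design might achieve.

**Efficiency of dichotomized survival data.** It is classical that replacing survival times by binary outcomes loses little local asymptotic efficiency when events are infrequent (Cuzick, 1982; Gail, 1985). This is the closest statistical precedent. It concerns nearby alternatives under a fixed allocation. We allow any adaptive design and match its behavior in all scenarios together. Under PH, the resulting constant strictly exceeds the Fisher information ratio, except at the largest permitted probability.

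**Comparison of experiments.** Reproducing one experiment from another is the ordering of Blackwell (1953). For finite parameter sets and large fixed samples, it is governed by Rényi-type divergences (Mu et al., 2021; Farooq et al., 2024). Kullback–Leibler divergences arise when expected sampling cost is counted (Wald, 1947; Pomatto, Strack and Tamuz, 2023). Our lower bound is a standard argument of this kind. The new part is its attainment, with no approximation error, over a continuum of parameters.

**Bernoulli factories.** A Bernoulli factory turns coins of unknown bias $p$ into a coin of bias $f(p)$ (Keane and O'Brien, 1994; Nacu and Peres, 2005). Huber (2016) and Mendo (2019) obtain costs for a single output that are optimal in order for certain classes of functions. We produce many outputs jointly and find the exact optimal cost per output. We know of no earlier result giving this constant.

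## 3. A Framework for Comparing Designs

### 3.1. Setup

There are $J$ doses, and the assessment window has length $W$. A patient with time to DLT $T$ has outcome $X=T$ if $T\le W$, and $X=\infty$ otherwise. The binary outcome is $Y=\mathbb 1(X\le W)$. A *scenario* is a vector $\boldsymbol p=(p_1,\dots,p_J)$ of DLT probabilities.

A *design* $\mathcal A$ has a random seed whose law does not depend on $\boldsymbol p$. Given the seed and the doses and outcomes so far, it either names the next dose or stops with a conclusion. We assume that it stops almost surely in the scenarios considered. Let $N_z$ be the number of patients it treats at dose $z$, and let $N=\sum_zN_z$. Its *record* consists of the seed, the doses, the outcomes and the conclusion.

The seed may contain the arrival times, and a design may ignore any part of an outcome that would still be pending. The definition therefore covers the TITE and POD designs of Zhou and Ji, with their safety and suspension rules, as well as hazard-based designs.

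A *binary design* is one that sees $Y$ in place of $X$. We write $N'_z$ for its number of patients at dose $z$.

### 3.2. Direct Models

A *direct model* is a known family $\{Q_p:0<p<1\}$ of laws for $X$ with $Q_p(X\le W)=p$. Outcomes at dose $z$ are independent draws from $Q_{p_z}$.

**Definition 3.1.** The model is *smooth* if the $Q_p$ have positive densities $q_p$ with respect to a common measure, and $\ell_p(x)=\log q_p(x)$ has four continuous derivatives in $p$. These derivatives must be bounded uniformly in $x$ on each compact subinterval of $(0,1)$.

The main example is the PH model
$$
Q_p(X>t)=(1-p)^{G(t)},\qquad 0\le t\le W. \tag{3.1}
$$
The normalized baseline cumulative hazard $G$ is continuous and nondecreasing, with $G(0)=0$ and $G(W)=1$. Put $\Lambda_p=-\log(1-p)$. With respect to $dG$ plus a unit mass at $\infty$, we have $q_p(t)=\Lambda_pe^{-\Lambda_pG(t)}$ and $q_p(\infty)=1-p$. Thus the PH model is smooth.

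**Definition 3.2.** Let $P\subseteq(0,1)$. A binary design *imitates* $\mathcal A$ on $P$ if it outputs a synthetic record that has the same law as the record of $\mathcal A$, for every $\boldsymbol p\in P^J$.

The imitating design adopts the conclusion of the synthetic record. It thus has exactly the same probabilities of correct, overdosing and underdosing selection as $\mathcal A$.

### 3.3. The Exchange Rate

Let $D(p,v)=\mathrm{KL}(Q_p\|Q_v)$, and let $d(p,v)$ be the corresponding divergence between Bernoulli laws. Let $I(p)$ be the Fisher information of $Q_p$. Define
$$
R(p,v)=\frac{D(p,v)}{d(p,v)}\quad(v\ne p),\qquad R(p,p)=p(1-p)I(p),\qquad \kappa_P(p)=\sup_{v\in P}R(p,v).
$$

By the chain rule, $D(p,v)-d(p,v)$ is $p$ times the divergence between the two onset laws given a DLT. Hence $\kappa_P\ge1$. On a nondegenerate interval $P$, equality holds exactly when the onset law is free of $p$, which is the assumption in the framework of Zhou and Ji.

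**Proposition 3.1.** *Under (3.1), $R(p,v)$ is strictly increasing in $v$, and $R(p,p)=p^2/\{(1-p)\Lambda_p^2\}$. For $0<a\le p<b<1$,*
$$
\kappa_{[a,b]}(p)=\frac{p\{\Lambda_b/\Lambda_p-1-\log(\Lambda_b/\Lambda_p)\}}{d(p,b)}\le R(b,b)=\kappa_{[a,b]}(b).
$$
*For every $p\in(0,1)$,*
$$
\kappa_{(0,1)}(p)=\frac{p}{(1-p)\Lambda_p}.
$$

See Appendix A for the proof.

## 4. Two Imitating Designs

Both designs run $\mathcal A$ internally. Whenever $\mathcal A$ asks for a patient at dose $z$, it is handed a synthetic outcome made from binary outcomes at that dose. No dose is opened unless the internal run has reached it.

### 4.1. An Explicit Design for Proportional Hazards

At each dose, build a point process on $(0,\infty)$, one unit interval at a time and only as needed.

1. Treat patients until one has no DLT. Let $k$ be the number of DLTs before that patient.
2. For $j=1,\dots,k$, independently with probability $1/j$, place a uniform point in the new interval.

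**Lemma 4.1.** *At a dose with DLT probability $p$, the result is a Poisson process of rate $\Lambda_p$.*

The identity behind this lemma is the classical compound Poisson form of the geometric law (Quenouille, 1949). Zhou and Carin (2015) use it in the same direction for data augmentation.

Synthetic patients are read from the process with a cursor that starts at zero. Suppose the cursor is at $s$. If the next point is at $s+u$ with $u\le1$, output the DLT time $\inf\{t:G(t)\ge u\}$ and move the cursor to $s+u$. Otherwise output $\infty$ and move it to $s+1$. The unused part of an interval is passed on to the next patient.

### 4.2. A Block Design for Smooth Models

The second design makes synthetic outcomes in blocks of a fixed size $n$. It makes a new block at a dose when $\mathcal A$ requests an outcome there and the previous block is used up. A *batch* is a group of real patients who can all be enrolled before any of their outcomes is needed.

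**Proposition 4.1 (block sampler).** *Let the model be smooth, let $P=[a,b]$ with $0<a<b<1$, and let $\varepsilon>0$. For all large $n$ there is a sequential procedure, reading independent Bernoulli$(p)$ outcomes, such that for every $p\in P$:*

1. *its output has law exactly $Q_p^{\otimes n}$;*
2. *it reads on average at most $n\{\kappa_P(p)+\varepsilon\}$ outcomes;*
3. *it uses on average at most $\varepsilon n$ batches.*

The proof, in Appendix B, uses rejection sampling. About $n\kappa_P(p)$ binary outcomes yield a proposal density that is close to the target on likely samples and below it everywhere. The second property is where the supremum defining $\kappa_P$ is needed. The small error on likely samples is removed with $o(n)$ further outcomes. The mass missing from unlikely samples is supplied by an expensive branch that is very rarely taken.

## 5. Design Properties

### 5.1. Limits on the Gain from a Direct Model

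The first bound is fully explicit and holds at every sample size.

**Theorem 5.1 (proportional hazards).** *Under (3.1), every design $\mathcal A$ is imitated on $(0,1)$ by a binary design satisfying, for all $\boldsymbol p$ and $z$,*
$$
\mathrm E_{\boldsymbol p}N'_z\le\kappa_{(0,1)}(p_z)\,\mathrm E_{\boldsymbol p}N_z+\frac{\Pr_{\boldsymbol p}(N_z\ge1)}{1-p_z}.
$$

The second bound covers all smooth models. Under PH it shows that the rate falls once probabilities near one are excluded.

**Theorem 5.2 (smooth models).** *Let the model be smooth, let $P=[a,b]$ with $0<a<b<1$, and let $\varepsilon>0$. There is a constant $C$, depending only on the model, $P$ and $\varepsilon$, with the following property. Every design $\mathcal A$ is imitated on $P$ by a binary design satisfying, for all $\boldsymbol p\in P^J$ and all $z$,*
$$
\mathrm E_{\boldsymbol p}N'_z\le\{\kappa_P(p_z)+\varepsilon\}\,\mathrm E_{\boldsymbol p}N_z+C.
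$$
*Its expected number of batches is at most $\varepsilon\,\mathrm E_{\boldsymbol p}N+JC$.*

Because the bounds hold dose by dose, they also control the expected numbers of overdosed patients and of DLTs.

Read in reverse, they are lower bounds for designs that use DLT times. Suppose that every binary design meeting given requirements on selection probabilities needs at least $N_0$ patients on average in scenario $\boldsymbol p$. By Theorem 5.1, every design meeting those requirements under (3.1) satisfies
$$
\mathrm E_{\boldsymbol p}N\ \ge\ \frac{N_0-\sum_z(1-p_z)^{-1}}{\max_z\kappa_{(0,1)}(p_z)}.
$$

### 5.2. Sharpness

**Theorem 5.3 (lower bound).** *Let the model be smooth. Let the scenarios $\boldsymbol p$ and $\boldsymbol v$ differ only at dose $z$, where they equal $p$ and $v$. There are designs $\mathcal A_n$ that treat $n$ patients at dose $z$ and then choose between the two scenarios, with the following property. Any binary designs that choose correctly at least as often as $\mathcal A_n$ in both scenarios satisfy*
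$$
\liminf_{n\to\infty}\ n^{-1}\mathrm E_{\boldsymbol p}N'_z\ \ge\ R(p,v).
$$
*Under (3.1) with $J\ge2$, the $\mathcal A_n$ can be chosen to use DLT times only through their ranks, by treating additional patients at another dose.*

Taking the supremum over $v$ shows that neither Theorem 5.1 nor Theorem 5.2 holds with a coefficient below $\kappa_P(p)$ at even one $p$. This is so for any additive term that does not depend on the design.

Both scenarios can be taken monotone in dose. Suppose the MTD is the highest dose with DLT probability at most $p^*$, and $p\le p^*<v$. Then the two scenarios have different MTDs, and the hypothesis asks only for equally high probabilities of correct selection.

The three theorems are proved in Appendix C.

## 6. Practical Considerations

### 6.1. Unknown Baseline

In practice $G$ is unknown and a design may estimate it. The upper bounds apply to such a design separately for each true $G$, and the imitating design then depends on $G$. The behavior of a binary design, however, depends only on $\boldsymbol p$. So the selection probabilities that a PH design achieves under any one baseline are available from binary outcomes under every onset law, including when PH is false. The last statement of Theorem 5.3 shows that the dose-wise rates remain sharp for designs that do not know $G$.

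### 6.2. Trial Duration

Suppose patients arrive in a Poisson stream of rate $\lambda$, and $\mathcal A$ cannot foresee arrivals. By optional stopping, its expected duration $\mathrm{Dur}$, counted from the opening of accrual, is at least $\mathrm EN/\lambda$.

The design of Theorem 5.2 can be run by waiting one window after each batch. Its expected duration is then at most
$$
\Big\{\max_z\kappa_P(p_z)+\varepsilon+\varepsilon\lambda W\Big\}\mathrm{Dur}+JC(\lambda^{-1}+W).
$$
For a fixed accrual rate, the exchange rate therefore also limits the relative saving of time in long trials.

### 6.3. Small Trials

The constant $C$ comes from an asymptotic argument, and we do not claim that Theorem 5.2 is informative at phase I sample sizes. Theorem 5.1 is the bound to use there. It does not control duration. The imitating designs are tools for proving limits and are not proposed for clinical use, since the safety rules of $\mathcal A$ act on the synthetic outcomes and not on the real ones.

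## 7. Numerical Illustration

Table 7.1 evaluates the formulas of Proposition 3.1. All 18 scenarios of Zhou and Ji (2020) have DLT probabilities in $[0.01,0.9]$, and their targets are 0.2 and 0.3.

**Table 7.1.** Exchange rates under proportional hazards, rounded to three decimals.

| $p$ | Fisher ratio $R(p,p)$ | $\kappa_{[a,0.5]}(p)$ | $\kappa_{[a,0.9]}(p)$ | $\kappa_{(0,1)}(p)$ |
|---|---|---|---|---|
| 0.1 | 1.001 | 1.004 | 1.011 | 1.055 |
| 0.2 | 1.004 | 1.009 | 1.025 | 1.120 |
| 0.3 | 1.011 | 1.017 | 1.043 | 1.202 |
| 0.5 | 1.041 | 1.041 | 1.098 | 1.443 |
| 0.9 | 1.528 | – | 1.528 | 3.909 |

Over the range of those scenarios, DLT times are worth asymptotically about 2.5% more patients at a dose with $p=0.2$, and about 4.3% at $p=0.3$. Large factors occur only at very toxic doses.

For a finite-sample example, suppose a PH design treats 12 patients on average at a dose with $p=0.3$. By Theorem 5.1, its exact imitation treats fewer than 15.9 there on average.

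## 8. Concluding Remarks

For smooth one-parameter models, we have found the exact worst-case factor in expected sample size by which DLT times can outperform binary outcomes. Under PH the factor is close to one at the usual targets. This supports the factorized likelihood of Zhou and Ji as far as patient numbers are concerned.

The proofs of Proposition 4.1 and of the lower bound use the constraint $Q_p(X\le W)=p$ only to bound $D$ below by a quadratic. They therefore also apply to $Q_p=\mathrm{Bernoulli}(f(p))$, for any $C^4$ function $f:(0,1)\to(0,1)$ with nowhere vanishing derivative. On $[a,b]$, the optimal limiting cost per output of an exact Bernoulli factory for $f$ is thus
$$
\sup_{v\in[a,b],\,v\ne p}\frac{d(f(p),f(v))}{d(p,v)}.
$$

Two questions remain open. One is the smallest additive term in Theorem 5.2. The other is how much time a direct model can save when the whole trial lasts only a few assessment windows.

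## Appendix A. The Proportional Hazards Model

*Proof of Proposition 3.1.* Write $\Lambda=\Lambda_p$ and $y=\Lambda_v$. One patient contributes the log-likelihood ratio
$$
Y\log(\Lambda/y)+(y-\Lambda)\,G(X\wedge W). \tag{A.1}
$$
Under $Q_p$, the variable $G(X\wedge W)$ is the minimum of 1 and an exponential variable of rate $\Lambda$, so it has mean $p/\Lambda$. Hence $D=p\{y/\Lambda-1-\log(y/\Lambda)\}$.

Differentiating in $y$ gives $D'=p(y-\Lambda)/(\Lambda y)$ and $d'=(v-p)/v$. With $u(y)=\int_0^1e^{-ys}\,ds$,
$$
\frac{D'}{d'}=e^{\Lambda}u(\Lambda)\,\frac{u(y)}{u(y-\Lambda)}. \tag{A.2}
$$
Since $\log u$ is strictly convex on $\mathbb R$, (A.2) is strictly increasing in $y$. The ratio $R(p,v)$ is the average of (A.2) over the interval between $\Lambda$ and $y$, with weight $|d'|$. It is therefore strictly increasing as well. Its value at $y=\Lambda$ is $e^\Lambda u(\Lambda)^2$. As $y\to\infty$ we have $d\to\infty$, and $R$ tends to $e^\Lambda u(\Lambda)$. Since $u(\Lambda)=p/\Lambda$, the stated formulas follow.

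Finally, let $s(y)=\sinh(y/2)/(y/2)$. Then (A.2) equals $s(\Lambda)s(y)/s(y-\Lambda)$. The function $s$ is at least one and increases on $[0,\infty)$. For $\Lambda,y\le\Lambda_b$, (A.2) is thus at most $s(\Lambda_b)^2=R(b,b)$. ∎

*Proof of Lemma 4.1.* The number of points in a unit interval has generating function
$$
\sum_{k\ge0}(1-p)p^k\prod_{j=1}^k\frac{j-1+s}{j}=(1-p)^{1-s}=e^{\Lambda_p(s-1)}.
$$
It is therefore Poisson with mean $\Lambda_p$. Given their number, the points are independent and uniform, and different intervals are independent. ∎

## Appendix B. The Block Sampler

### B.1. Two Sampling Tools

Making coins from bounded unbiased estimators is a standard device; see Łatuszyński et al. (2011). We need the following quantitative form.

**Lemma B.1.** *Let $K=3e^5$. Suppose $g(p)=\int\hat g(\omega)e^{i\omega p}\,d\omega$ is real, and $M>0$ satisfies $M\ge K\int|\hat g|$. From Bernoulli$(p)$ outcomes one can generate $V\in[-M,M]$ with $\mathrm E_pV=g(p)$ for all $p\in[0,1]$. The expected number of outcomes read is at most $(K/M)\int(4+\omega^2)|\hat g(\omega)|\,d\omega$.*

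*Proof.* Fix $\omega$ and put $n_\omega=\lceil1+\omega^2\rceil\ge2|\omega|$. If $S$ is the sum of $n_\omega$ outcomes, then $(1+i\omega/n_\omega)^S$ has mean $(1+i\omega p/n_\omega)^{n_\omega}$ and modulus at most $e^{1/2}$.

Expand
$$
\exp\{i\omega p-n_\omega\log(1+i\omega p/n_\omega)\}=\sum_{k\ge0}h_kp^k.
$$
For complex $|p|\le3/2$ we have $|\omega p|/n_\omega\le3/4$, so the exponent has modulus at most $2\omega^2|p|^2/n_\omega\le9/2$. Cauchy's estimate gives $|h_k|\le e^{9/2}(2/3)^k$.

Draw $k$ with probability $\frac13(2/3)^k$, and multiply $3(3/2)^kh_k$ by the product of $k$ fresh outcomes. The product of this variable and $(1+i\omega/n_\omega)^S$ is a variable $\zeta_\omega$ with mean $e^{i\omega p}$ and modulus at most $K$. It uses on average $n_\omega+2\le4+\omega^2$ outcomes.

Now draw $\omega$ from the subprobability density $K|\hat g|/M$, and set $V=(M/K)\,\mathrm{Re}\{\zeta_\omega\hat g(\omega)/|\hat g(\omega)|\}$. With the remaining probability, set $V=0$. ∎

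The second tool is a theorem of Huber (2016). Let $A>1$ and $\xi\in(0,1)$ be known. Given coins of unknown bias $\pi$ with $A\pi\le1-\xi$, one can generate a coin of bias $A\pi$ using on average at most $9.5A/\xi$ of them.

### B.2. Proof of Proposition 4.1

By data processing and Pinsker's inequality, $D(t,p)\ge d(t,p)\ge2(p-t)^2$. Apart from smoothness, the only property of the model that we use is $D(t,p)\ge c_0(p-t)^2$ on compact sets, for some $c_0>0$. In particular, $I\ge2c_0$ there.

Put $H(t,v)=-\mathrm E_t\ell''_v(X)$. On compact sets, $H$ is Lipschitz in both arguments, and
$$
H(t,t)=I(t),\qquad D(t,p)=\int_t^p(p-v)H(t,v)\,dv.
$$
Thus $R$ is continuous, $R(t,t)$ is locally Lipschitz, and $\kappa=\kappa_P$ is continuous on $(0,1)$. Choose $\Delta>0$ so that $P'=[a-3\Delta,b+3\Delta]\subset(0,1)$ and
$$
\max\{\kappa(t),R(t,t)\}\le\kappa(t_0)+\varepsilon\qquad\text{for }t_0\in P,\ |t-t_0|\le2\Delta. \tag{B.1}
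$$

We prove the proposition with $3\varepsilon$ in place of $\varepsilon$. Write
$$
L=\log n,\qquad\delta=n^{-1/5},\qquad f_p(x)=\prod_{i=1}^nq_p(x_i).
$$
Throughout, $n$ is large. Positive constants $c,C$ and all error terms depend only on the model, $P$ and $\varepsilon$. Integrals in $x$ are taken against the product dominating measure.

**Step 1: Typical samples.** Call $x$ *typical* if some $\theta\in[a-\Delta/4,b+\Delta/4]$ satisfies
$$
\sum_i\ell'_\theta(x_i)=0,\qquad\sup_{v\in P'}\Big|\frac1n\sum_i\ell''_v(x_i)+H(\theta,v)\Big|\le n^{-1/4}.
$$
For typical $x$ and $p\in P'$, Taylor's formula gives
$$
\Big|\log\frac{f_p(x)}{f_\theta(x)}+nD(\theta,p)\Big|\le n^{3/4}(p-\theta)^2,\qquad f_p(x)\le f_\theta(x)\,e^{-cn(p-\theta)^2}. \tag{B.2}
$$
So $\theta=\theta(x)$ is the unique maximizer of the likelihood on $P'$.

Let $p\in P$. Apply Hoeffding's inequality on a grid of values $v$ with mesh $n^{-1/2}$. Outside an event of $Q_p^{\otimes n}$-probability at most $e^{-n^{1/3}}$,
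$$
\Big|\frac1n\sum_i\ell'_p(x_i)\Big|\le n^{-0.3},\qquad\sup_{v\in P'}\Big|\frac1n\sum_i\ell''_v(x_i)+H(p,v)\Big|\le2n^{-0.3}.
$$
Since $H(p,v)\ge c_0$ for $v$ near $p$, the score then has a zero within $Cn^{-0.3}$ of $p$. As $H$ is Lipschitz, $x$ is typical.

Because $|\partial_p\log f_p|\le Cn$, the supremum of $f_p$ over an interval is at most $C$ times the sum of $f_p$ over a grid of mesh $1/n$ in that interval. Therefore
$$
\int\sup_{p\in P'}f_p\le Cn,\qquad\int_{\text{atypical}}\sup_{p\in P}f_p\le Cn\,e^{-n^{1/3}}. \tag{B.3}
$$

**Step 2: The main proposal.** Read a pilot batch of $\lceil\sqrt n\rceil$ outcomes, and let $t_0$ be the point of $P$ nearest to their mean. Then read
$$
\nu=\lceil n\{\kappa(t_0)+2\varepsilon\}\rceil
$$
fresh outcomes, with mean $t$. Put $\sigma_t^2=1-nR(t,t)/\nu$. By (B.1), $c\le\sigma_t^2<1$ whenever $|t-t_0|\le2\Delta$.

If $|t-t_0|\le\Delta$, $x$ is typical and $|\theta-t|\le L^2/\sqrt n$, define
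$$
k(x)=\frac{1-2\delta}{\sigma_t}\,f_\theta(x)\exp\Big\{-\frac{nI(t)(\theta-t)^2}{2\sigma_t^2}\Big\}.
$$
Otherwise put $k(x)=0$. We claim that, whatever outcomes were read,
$$
\int k\le1-\delta. \tag{B.4}
$$

Assume $|t-t_0|\le\Delta$, and let $U=\{nI(t)\}^{-1/2}\sum_i\ell'_t(x_i)$. Where $k>0$, typicality and (B.2) give
$$
U=\sqrt{nI(t)}\,(\theta-t)+O(n^{-1/4}L^2),\qquad\log(f_\theta/f_t)=U^2/2+O(n^{-1/4}L^4).
$$
Hence, for all $x$,
$$
k\le(1-2\delta)\{1+o(\delta)\}\,\sigma_t^{-1}\exp\{-(\sigma_t^{-2}-1)U^2/2\}\,f_t.
$$
As a function of $U$, the exponential has total variation at most 2, and its standard normal expectation is $\sigma_t$. By the Berry–Esseen theorem, its expectation under $f_t$ is $\sigma_t+O(n^{-1/2})$. This proves (B.4).

**Step 3: Comparison with the target.** Let $m_p(x)=\mathrm E_pk(x)$, where the expectation is over the two batches. For typical $x$, call $\{p:|p-\theta|\le2L/\sqrt n\}$ the *central interval*. We show that
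$$
m_p(x)\le(1-\delta)f_p(x)\qquad\text{for $p$ in $P$ or in the central interval}, \tag{B.5}
$$
$$
m_p(x)\ge(1-3\delta)f_p(x)\qquad\text{for $p$ in the central interval}. \tag{B.6}
$$
Condition on $t_0$. Only values with $|\theta-t_0|\le2\Delta$ contribute.

*Case 1: $|p-\theta|\le L^3/\sqrt n$.* Let $\phi_s$ be the centered normal density with variance $s$, and put
$$
s_1=\frac{\theta(1-\theta)}{\nu},\qquad s_2=\frac{\sigma_\theta^2}{nI(\theta)},\qquad\text{so that}\qquad s_1+s_2=\frac1{nI(\theta)}.
$$
By Stirling's formula, each attainable $t$ with $|t-\theta|\le L^2/\sqrt n$ has probability $\nu^{-1}\phi_{s_1}(t-p)\{1+O(L^9/\sqrt n)\}$. Replacing $I(t)$ and $\sigma_t$ in $k$ by their values at $\theta$ has relative error $O(L^6/\sqrt n)$. The resulting summand has logarithmic derivative $O(L^3\sqrt n)$ in $t$, and the mesh is $1/\nu$. Replacing the sum by an integral therefore has relative error $o(\delta)$. Extending the integral to $\mathbb R$ gives
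$$
\begin{aligned}
\mathrm E_p\{k(x)\mid t_0\}&\le(1-2\delta)\{1+o(\delta)\}\,f_\theta\sqrt{\frac{2\pi}{nI(\theta)}}\int\phi_{s_1}(t-p)\,\phi_{s_2}(\theta-t)\,dt\\
&=(1-2\delta)\{1+o(\delta)\}\,f_\theta\,e^{-nI(\theta)(p-\theta)^2/2}\\
&=(1-2\delta)\{1+o(\delta)\}\,f_p.
\end{aligned}\tag{B.7}
$$
The last line uses (B.2) and $D(\theta,p)=I(\theta)(p-\theta)^2/2+O(|p-\theta|^3)$.

Now let $p$ be in the central interval. With probability $1-o(\delta)$, the pilot mean is within $\Delta/4$ of $p$. Then $|t_0-\theta|\le\Delta/2+o(1)$, so the restriction $|t-t_0|\le\Delta$ removes no terms. The integrand in (B.7) is proportional to a normal density with mean between $p$ and $\theta$ and variance $O(1/n)$. Extending the integral therefore added a fraction $O(e^{-cL^4})$. So (B.7) holds with equality for these pilots, which proves (B.6).

*Case 2: $p\in P$ and $|p-\theta|>L^3/\sqrt n$.* Since $|\partial_td(t,p)|\le C|t-p|$, every $t$ with $|t-\theta|\le L^2/\sqrt n$ satisfies
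$$
d(t,p)\ge d(\theta,p)-C(p-\theta)^2/L.
$$
By (B.1), $\nu\ge n\{\kappa(\theta)+\varepsilon\}$. The definition of $\kappa$ then gives
$$
\nu\,d(\theta,p)\ge nD(\theta,p)+2\varepsilon n(p-\theta)^2.
$$
Combining the binomial Chernoff bound, the inequality $k\le Cf_\theta$ and (B.2), we obtain
$$
\mathrm E_p\{k(x)\mid t_0\}\le Cf_p\,e^{-\varepsilon n(p-\theta)^2}\le Ce^{-\varepsilon L^6}f_p.
$$
Averaging over $t_0$ in the two cases proves (B.5).

**Step 4: Derivatives.** Pad the two batches with unused outcomes to a fixed total $\bar n=O(n)$. Then $m_p(x)$ is a nonnegative combination of the functions $p^s(1-p)^{\bar n-s}$. For $j\le4$ and $p\in P'$, the $j$th derivative of such a function is bounded in absolute value by $C(|s-\bar np|+\sqrt n)^j$ times the function. Together with smoothness, this gives
$$
|\partial_p^jm_p|\le Cn^jm_p,\qquad|\partial_p^jf_p|\le Cn^jf_p. \tag{B.8}
$$

On the central interval we can do better. By Hoeffding's inequality, the terms with $|s-\bar np|>L^2\sqrt n$ contribute at most $Cn^je^{-cL^4}f_\theta$ to $|\partial_p^jm_p|$. By (B.2) and (B.6), $m_p\ge e^{-CL^2}f_\theta$. Also $|\partial_p\log f_p|\le Cn|p-\theta|$, and the higher derivatives of $\log f_p$ are $O(n)$. Thus, on the central interval,
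$$
|\partial_p^jm_p|\le C(L^2\sqrt n)^jm_p,\qquad|\partial_p^jf_p|\le C(L^2\sqrt n)^jf_p. \tag{B.9}
$$

**Step 5: Correcting the main proposal.** Put $\eta=\delta^{1/2}$ and $\gamma=1-\eta$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and has support inside $(-2,2)$. For typical $x$, define
$$
w_x(p)=\exp\Big\{-L^2\psi\Big(\frac{\sqrt n(p-\theta)}{L}\Big)\Big\},\qquad g_x(p)=\gamma\{1-w_x(p)\}\Big\{\frac{f_p(x)}{m_p(x)}-1\Big\},
$$
with $g_x=0$ outside the central interval.

The function $g_x$ is $C^4$ on $\mathbb R$, and its support has length at most $4L/\sqrt n$. By (B.5), (B.6) and (B.9), $|g_x|\le4\delta$ and $|g_x^{(4)}|\le CL^8n^2$. Consequently
$$
|\hat g_x(\omega)|\le CLn^{-1/2}\min\{\delta,\ L^8n^2\omega^{-4}\}.
$$
Splitting the integrals at $|\omega|=L^2\sqrt n\,\delta^{-1/4}$ gives
$$
\int|\hat g_x|\le CL^3\delta^{3/4}=o(\eta),\qquad\int\omega^2|\hat g_x|\le CL^7\delta^{1/4}n=o(n).
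$$

Lemma B.1 therefore applies to $g_x$ with $M=\eta$. A main proposal $x$ is accepted outright with probability $1-2\eta$. Otherwise we generate $V$ from fresh outcomes and accept with probability $1/2+V/(2\eta)$. The overall acceptance probability is exactly $\gamma+g_x(p)$. The expected number of outcomes read is $o(n)$, uniformly in $x$ and $p$.

**Step 6: The reserve proposal.** For $p\in P$, define
$$
r_p(x)=\begin{cases}\gamma\,w_x(p)\{f_p(x)-m_p(x)\},&x\text{ typical},\\ \gamma f_p(x),&x\text{ atypical}.\end{cases}
$$
This is positive by (B.5). For atypical $x$ we have $m_p(x)=0$, and we set $g_x=0$. Then, for all $x$,
$$
m_p(x)\{\gamma+g_x(p)\}+r_p(x)=\gamma f_p(x). \tag{B.10}
$$

Let $\bar r(x)=\max_{p\in P}r_p(x)$, and suppose $x$ is typical. If $|p-\theta|\le L/\sqrt n$, then $w_x(p)=e^{-L^2}$. Otherwise $f_p\le e^{-cL^2}f_\theta$ by (B.2). In both cases $r_p\le e^{-cL^2}f_\theta$. With (B.3), this gives
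$$
\int\bar r\le Cn\,e^{-cL^2}. \tag{B.11}
$$

We next construct a coin of bias $r_p(x)/\{3\bar r(x)\}=e^{-\varphi_x(p)}$, where $\varphi_x(p)=\log\{3\bar r(x)/r_p(x)\}$. Since $f_p-m_p\ge\delta f_p$, (B.8) bounds the first four derivatives of $\varphi_x$ on $P$ by $C(n/\delta)^4\le n^5$. The minimum of $\varphi_x$ is $\log3$, so $1\le\varphi_x\le2n^5$ on $P$.

Extend $\varphi_x$ beyond $P$ by its fourth-order Taylor polynomials at the endpoints, and multiply by a fixed smooth cutoff equal to one on $P$. The extension satisfies $\int(4+\omega^2)|\hat\varphi_x|\le Cn^5$. With $M=n^6$, Lemma B.1 gives $V\in[-M,M]$ with mean $\varphi_x(p)$, at an expected cost of at most one outcome.

A coin with conditional bias $(1-V/M)/2$ has bias $\pi=(1-\varphi_x(p)/M)/2$, and $2\pi\le1-1/M$. Huber's theorem turns on average at most $19M$ such coins into one of bias $1-\varphi_x(p)/M$. Toss a Poisson$(M)$ number of the latter. They all show heads with probability $e^{-\varphi_x(p)}$. By Wald's identity, the expected number of outcomes read is at most $19n^{12}$.

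**Step 7: The sampler.** One round reads the two batches of Step 2 and then does one of the following.

- With subprobability density $k(x)$, it proposes $x$ and accepts it as in Step 5.
- With subprobability density $3\bar r(x)$, it proposes $x$ and accepts it with the coin of Step 6.
- With the remaining probability, it makes no proposal.

By (B.4) and (B.11), the first two masses sum to at most one. Independent rounds are repeated until a proposal is accepted. No step requires knowledge of $p$.

By (B.10), the accepted sample in one round has subprobability density $\gamma f_p$. Each round therefore succeeds with probability $\gamma$, and the output has density exactly $f_p$.

Uniformly in $p\in P$, the continuity of $\kappa$ gives $\mathrm E_p\nu\le n\{\kappa(p)+2\varepsilon\}+o(n)$. By Wald's identity, the expected total number of outcomes is at most
$$
\gamma^{-1}\Big[\lceil\sqrt n\rceil+\mathrm E_p\nu+o(n)+Cn^{13}e^{-cL^2}\Big]\le n\{\kappa(p)+3\varepsilon\}.
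$$
Finally, count every outcome used in an acceptance step as a batch of its own. The expected number of batches is then at most $\gamma^{-1}\{2+o(n)\}=o(n)$. ∎

## Appendix C. Design Properties

*Proof of Theorem 5.1.* Use the design of Section 4.1. By Lemma 4.1 and the strong Markov property, the successive synthetic outcomes at dose $z$ are independent with law (3.1). Different doses use independent processes. The internal run of $\mathcal A$ therefore has the correct law.

Each move of the cursor at dose $z$ has mean $p_z/\Lambda_{p_z}$. The event $\{N_z\ge i\}$ is independent of the $i$th move. So the final position $S_z$ of the cursor has mean $(p_z/\Lambda_{p_z})\,\mathrm EN_z$.

The number of unit intervals built is $\lceil S_z\rceil\le S_z+\mathbb 1(N_z\ge1)$. Each needs $1/(1-p_z)$ patients on average. Whether an interval is built is decided before any of its outcomes is read. Hence
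$$
\mathrm EN'_z=\frac{\mathrm E\lceil S_z\rceil}{1-p_z}\le\frac{p_z}{(1-p_z)\Lambda_{p_z}}\,\mathrm EN_z+\frac{\Pr(N_z\ge1)}{1-p_z}.\qquad∎
$$

*Proof of Theorem 5.2.* Fix an $n$ for which Proposition 4.1 holds, and use the design of Section 4.2. The blocks are independent and have the exact product law, so the internal run of $\mathcal A$ has the correct law.

Dose $z$ uses $\lceil N_z/n\rceil$ blocks. Whether a block is requested is independent of that block's output and cost. Thus
$$
\mathrm EN'_z\le(\mathrm EN_z/n+1)\,n\{\kappa_P(p_z)+\varepsilon\}.
$$
Likewise, the expected number of batches at dose $z$ is at most $\varepsilon(\mathrm EN_z+n)$. Take $C=n\{\max_P\kappa_P+\varepsilon\}$. ∎

*Proof of Theorem 5.3.* Let $\mathcal A_n$ treat $n$ patients at dose $z$. It chooses $\boldsymbol p$ when
$$
\sum_{i=1}^n\log\frac{q_p(X_i)}{q_v(X_i)}\ge\tau_n.
$$
Here $\tau_n$ is within one of $nD(p,v)-n^{3/4}$ and is not an atom of the sum in either scenario. The summands are bounded. By Chebyshev's inequality, $\mathcal A_n$ chooses $\boldsymbol p$ with probability tending to one under $\boldsymbol p$. By a change of measure, it does so with probability at most $e^{-\tau_n}$ under $\boldsymbol v$.

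Suppose a binary design does at least as well. Let $\alpha_n$ and $\beta_n$ be its probabilities of choosing $\boldsymbol p$ under $\boldsymbol p$ and under $\boldsymbol v$. Then $\alpha_n\to1$ and $\log(1/\beta_n)\ge nD(p,v)-o(n)$.

We use Lemma 1 of Kaufmann, Cappé and Garivier (2016). For an almost surely finite sequential experiment on Bernoulli arms, and any event $E$ determined when it stops,
$$
\sum_j\mathrm E_{\boldsymbol p}N'_j\;d(p_j,v_j)\ \ge\ d\big(\Pr\nolimits_{\boldsymbol p}(E),\Pr\nolimits_{\boldsymbol v}(E)\big).
$$
Only dose $z$ contributes to the sum. Therefore
$$
d(p,v)\,\mathrm E_{\boldsymbol p}N'_z\ \ge\ d(\alpha_n,\beta_n)\ \ge\ \alpha_n\log(1/\beta_n)-\log2\ \ge\ nD(p,v)-o(n).
$$
This proves the first statement.

For the statement about ranks, also treat $n'$ patients at another dose $z'$, whose DLT probability is the same in both scenarios. Let $\hat F(t)$ be the fraction of them with a DLT by time $t$. In (A.1), replace $G$ at each DLT time by
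$$
\hat G(t)=\min\Big\{1,\ \frac{-\log\{1-\hat F(t)\}}{\Lambda_{p_{z'}}}\Big\}.
$$
The resulting test uses the DLT times only through their order. For fixed $n$, its statistic converges almost surely to the original one as $n'\to\infty$, in both scenarios. Since $\tau_n$ is not an atom, the two error probabilities converge as well. Choose $n'$ so large that the error under $\boldsymbol p$ rises by at most $1/n$ and the error under $\boldsymbol v$ is at most $2e^{-\tau_n}$. The preceding argument then applies unchanged. ∎
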